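# The Linear Team on a Network: Worst-Case Values for One Shared Input

Claude

*Autonomous unpublished manuscript*

## Introduction

Radner's paper on the linear team [1] ends with a discouraging example. Two members share one unit of an input, the budget must hold with certainty, and their information variables have independent ranges. They can do no better than to assign the input in advance to one of them. Here we ask how much overlap of information removes this difficulty.

We keep the example, but place $n$ members at the vertices of a graph. Each member sees its own payoff coefficient and those of its neighbors. The coefficients are non-negative, independent and identically distributed, and take finitely many values. Input may be left unused.

A *committee* of $k$ members who all see one another can give the input to the best of them. It turns out that committees are not needed. Every network with vector chromatic number at least $k$ is worth at least half as much as a committee of $k$, even if it has no short cycles.

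Our main result is the exact worst case over these networks, for every real $k\ge2$. If a coefficient is 1 with probability $q$ and 0 otherwise, it is

$$\max\left\{2q-q^2,\ \frac{kq}{1+(k-1)q}\right\}.$$

In general it is the value of a semidefinite program whose size does not depend on $n$. For all large $k$ it is found by solving one system of linear equations.

The larger coloring parameters give no such guarantee. Radner's argument bounds the gain from observation by the fractional chromatic number, and on each fixed network this bound is approached as $q\to0$. Yet for each distribution there are networks with arbitrarily large fractional chromatic number that are worth hardly more than a single pair of members. There are also networks with arbitrarily large Lovász number (of the complement) that are worth at most $10+\varepsilon$ times as much as one member alone.

Later work on allocation in teams [2], [3], [4] relies on a resource manager who hears from the members or rations them. There is no such member here. Papadimitriou and Yannakakis [5] compare communication patterns in a load-balancing problem in which the constraints may be violated. Hutchcroft, Rospuskova and Tamuz [6] show that efficient local coordination requires a network that splits into small communities, whereas in our problem good expanders are nearly efficient. We know of no earlier bounds for the present problem beyond those given by committees and by Radner's argument. The tools we borrow are credited where they are used.

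Section I states the problem and the results. Section II gives the decision rule. Section III uses Radner's random prices to construct the worst networks. Section IV discusses the constraint, and shows that without free disposal a network with links but no triangles is worth exactly one pair.

## I. The Linear Team on a Network

<u>The Information Structure</u>

Let $G$ be a finite simple graph on $1,\dots,n$. The coefficients $\gamma_1,\dots,\gamma_n$ are independent with law $P$. The support $T\subset[0,\infty)$ of $P$ is finite and has at least two points. The information variable $y_i$ consists of $\gamma_i$ and the $\gamma_j$ with $j$ adjacent to $i$.

We write $\gamma,\gamma'$ for independent draws from $P$, and $M_k$ for the expected maximum of $k$ independent draws.

<u>The Problem</u>

Maximize $E\sum_i\gamma_i\alpha_i(y_i)$ subject to

$$(1)\qquad \alpha_i(y_i)\ge0,\qquad \sum_i\alpha_i(y_i)\le1\quad\text{in every state.}$$

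Call the maximum $V(G)$. For the *two-point law*, $P(1)=q$ and $P(0)=1-q$, we write $V(G,q)$. A committee of $k$ has value $M_k$.

Suppose $x_j=F(\gamma_j)$ for some function $F$. By independence, $E[\alpha_i\mid x_1,\dots,x_n]$ depends only on the $x_j$ that $i$ can see, and these averaged rules still satisfy (1). Taking $F(s)=1_{s>t}$ and integrating over $t$ gives

$$(2)\qquad V(G)\le\int_0^{\max T}V\big(G,\operatorname{Prob}[\gamma>t]\big)\,dt.$$

<u>The Graph Parameters</u>

For a graph with an edge, the *vector chromatic number* $\chi_v(G)$ is the least $k\ge2$ for which there are unit vectors $z_i$ with $\langle z_i,z_j\rangle\le-1/(k-1)$ on all edges. Requiring equality defines $\chi_{sv}(G)$, which is the Lovász number of the complement [7]. With $\chi_f$ the fractional chromatic number, it is standard that

$$\text{clique number}\le\chi_v\le\chi_{sv}\le\chi_f.$$

Radner's argument gives $V(G)\le\chi_f(G)\,E\gamma$. Indeed, put $c_i=\max_tE[\alpha_i\mid\gamma_i=t]$. On an independent set $I$ we may fix each $\gamma_i$ at its maximizing value and average over the remaining coefficients. This gives $\sum_{i\in I}c_i\le1$. The largest possible $\sum_ic_i$ under these constraints is $\chi_f(G)$.

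Conversely, take such optimal weights $c_i$ and the two-point law. Let $i$ take $c_i$ when $\gamma_i=1$ and all its neighbors have coefficient 0. This rule shows that $V(G,q)/q\to\chi_f(G)$ as $q\to0$.

<u>The Prices</u>

The dual problem of [1, Sec. III] reads

$$(3)\qquad V(G)=\min\{E\lambda:\ \lambda\ge0,\ \ E[\lambda\mid y_i]\ge\gamma_i\text{ for all }i\}.$$

We will need a version of a price that lives on a single edge. Let $\Omega$ contain two *labels* for each $t\in T$: a marked label $t^*$ and an unmarked label $t^\circ$. Both are said to have type $t$. Throughout, $\theta=1-1/k$.

A *local price* is a symmetric non-negative matrix $\mu$ on $\Omega\times\Omega$, with row sums $\pi$, such that for all $s,t\in T$

$$(4)\qquad \pi(s^*)\ge sP(s),\qquad \mu(s^*,t^*)+\mu(s^*,t^\circ)=\pi(s^*)P(t).$$

Its *mass* is the sum of its entries. It has *order $k$* if, for every real function $h$ on $\Omega$,

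$$(5)\qquad \frac1k\sum_u\pi(u)h(u)^2+\theta\sum_{u,v}\mu(u,v)h(u)h(v)\ge0.$$

Let $\Lambda_k$ be the infimum of the masses of local prices of order $k$. This is a semidefinite program in a matrix of size $2|T|$.

<u>The Results</u>

For real $k\ge2$ let

$$W_k=\inf\{V(G):\chi_v(G)\ge k\}.$$

**Theorem 1.** *For every $k\ge2$, $W_k=\Lambda_k$. For any $R$, the infimum is unchanged if $G$ is also required to have girth at least $R$ and $\chi_f(G)\ge R$.*

On functions on $T_+=T\setminus\{0\}$, extended by zero where necessary, define

$$B(f,g)=\frac1kE[\gamma f(\gamma)g(\gamma)]+\theta E[\min(\gamma,\gamma')f(\gamma)g(\gamma')].$$

This form is positive definite, because $E[\min(\gamma,\gamma')f(\gamma)f(\gamma')]=\int_0^\infty(E[f(\gamma)1_{\gamma>s}])^2ds$. Put

$$S_k=\max_f\{2E[\gamma f(\gamma)]-B(f,f)\}.$$

The maximizer $\varphi$ solves the linear system $B(\varphi,g)=E[\gamma g(\gamma)]$ for all $g$. Hence $S_k=B(\varphi,\varphi)=E[\gamma\varphi(\gamma)]$.

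**Theorem 2.** *Let $k\ge2$.*

*(a) $W_k\ge S_k$. Also $S_k\ge M_k/2$ for integer $k$, and $S_k\to\max T$ as $k\to\infty$.*

*(b) If $\theta S_k\ge E\gamma$, which holds for all large $k$, then $W_k=S_k$.*

*(c) $W_2=M_2$.*

*(d) For the two-point law, $W_k=\max\{2q-q^2,\ kq/(1+(k-1)q)\}$.*

**Theorem 3.** *For every $P$, $R$ and $\varepsilon>0$ there is a network with $\chi_{sv}(G)\ge R$ and $V(G)\le(10+\varepsilon)E\gamma$.*

Thus large $\chi_v$ forces $V(G)$ close to $\max T$. Large $\chi_f$ guarantees only $M_2$, by Theorem 1 and Theorem 2(c). Large $\chi_{sv}$ guarantees at most $10E\gamma$, which can be an arbitrarily small fraction of $\max T$.

## II. A Decision Rule

The first lemma is the known dual description of $\chi_v$, a weighted form of Hoffman's eigenvalue bound [7], [8].

**Lemma 1.** *If $\chi_v(G)\ge k\ge2$, there is a symmetric probability distribution $w$ on ordered adjacent pairs, with marginal $p$, such that for all real $h$*

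$$(6)\qquad Q(h):=\frac1k\sum_ip_ih_i^2+\theta\sum_{i,j}w_{ij}h_ih_j\ \ge\ \Big(\sum_ip_ih_i\Big)^2.$$

*Conversely, (6) implies $\chi_v(G)\ge k$.*

Proof. Minimize $\max X_{ij}$, the maximum being over edges, among positive semidefinite $X$ with unit diagonal. The value is $-\rho$, where $\rho=1/(\chi_v-1)$. The program is strictly feasible, so duality supplies $w$ and a diagonal matrix $D$ with $w+D$ positive semidefinite. For an optimal $X$ we have $(w+D)X=0$, and $X_{ij}=-\rho$ wherever $w_{ij}>0$.

The diagonal entries of $(w+D)X=0$ give $D_{ii}=\rho p_i$. Since $\rho\le1/(k-1)$, it follows that $Q\ge0$. Applying this to $h-\sum_ip_ih_i$ gives (6). For the converse, apply $Q\ge0$ to each coordinate of a vector coloring and add. Q.E.D.

For $t\in T$ define $f_t$ by

$$B(f_t,g)=\theta E[(\gamma-t)^+g(\gamma)]\quad\text{for all }g.$$

These functions will be used in Section III.

**Lemma 2.** *On $T_+$, the function $\varphi$ is positive, non-decreasing and at most $k$. If $f_t(s_0)>0$, then $f_t(s)>0$ for all $s\ge s_0$ in $T_+$.*

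Proof. Put $Y(s)=s-\theta E[\min(s,\gamma)\varphi(\gamma)]$ for real $s\ge0$. The equations for $\varphi$ say that $Y(s)=s\varphi(s)/k$ on $T_+$. The function $Y$ is piecewise linear, with $Y(0)=0$ and final slope 1. Its slope jumps by $\theta P(s)\varphi(s)$ at each $s\in T_+$.

If the initial slope were non-positive, then by induction all values and slopes of $Y$ would be non-positive, which is impossible. So the initial slope is positive, and by the same induction $Y$ is positive and convex. Hence $\varphi(s)=kY(s)/s$ is positive and non-decreasing. It is at most $k$ because $Y(s)\le s$.

For $f_t$ use $Y(s)=\theta(s-t)^+-\theta E[\min(s,\gamma)f_t(\gamma)]$, which equals $sf_t(s)/k$ on $T_+$. Its slope jumps by at least $\theta P(s)f_t(s)$ at $s\in T_+$. At the first point of $T_+$ where $Y$ is positive, the incoming slope is positive. From there on the slopes and values stay positive. Q.E.D.

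<u>The Rule</u>

Write $\varphi_i=\varphi(\gamma_i)$. Let $\sigma_{ij}$ be 2, 1 or 0 according as $\gamma_j$ is greater than, equal to, or less than $\gamma_i$. Member $i$ takes

$$(7)\qquad \alpha_i=\varphi_i\Big[2p_i-\frac{p_i\varphi_i}{k}-\theta\sum_jw_{ij}\sigma_{ij}\varphi_j\Big]^+.$$

Thus each member reduces its claim in proportion to the claims of those neighbors whose coefficients are at least as good.

Proof of Theorem 2(a). Fix any state. Put $h_i=\varphi_i$ if $\alpha_i>0$ and $h_i=0$ otherwise, and let $s=\sum_ip_ih_i$. Since $\varphi\ge0$, omitting the terms of neighbors who take nothing can only increase the bracket in (7). Using $\sigma_{ij}+\sigma_{ji}=2$ and (6),

$$\sum_i\alpha_i\le2s-Q(h)\le2s-s^2\le1.$$

So the rule is feasible.

For adjacent $i,j$ we have $E[\gamma_i\sigma_{ij}\varphi_i\varphi_j]=E[\min(\gamma_i,\gamma_j)\varphi_i\varphi_j]$. Dropping the positive part in (7), the expected payoff is therefore at least $2E[\gamma\varphi]-B(\varphi,\varphi)=S_k$.

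For integer $k$, let $f(t)$ be the probability that a member with coefficient $t$ is the best in a committee of $k$, ties being broken at random. Then $0\le f\le1$, $Ef\le1/k$ and $E[\gamma f]=M_k/k$. Hence $B(f,f)\le2M_k/k^2$, and the test function $kf/2$ gives $S_k\ge M_k/2$.

Finally, the test function $1_{\{\max T\}}/P(\max T)$ gives $\liminf S_k\ge\max T$, while $S_k\le W_k\le\max T$. Q.E.D.

**Example.** Lubotzky, Phillips and Sarnak [9] construct, for infinitely many $d$, $d$-regular graphs of arbitrarily large girth with least eigenvalue at least $-2\sqrt{d-1}$. For these graphs, (6) holds with uniform $w$ and $k=1+d/(2\sqrt{d-1})$. So their value tends to $\max T$ as $d\to\infty$, although no committee in them has more than two members.

## III. Random Prices and the Worst Networks

### 1. From a Network to a Local Price

We first show that $W_k\ge\Lambda_k$. Let $\chi_v(G)\ge k$, take $w$ from Lemma 1, and take $\lambda$ optimal in (3).

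Give each state the measure $\lambda$ times its probability. Given the state, mark each member $i$ independently with probability $\gamma_i/E[\lambda\mid y_i]$, where $0/0=0$. This defines a measure $\nu$ of mass $V(G)$ on assignments of labels. For every value $y$ of $y_i$,

$$\nu(i\text{ is marked},\ y_i=y)=\gamma_i\operatorname{Prob}[y_i=y].$$

Now put

$$\mu(u,v)=\sum_{i,j}w_{ij}\,\nu(i\text{ has label }u,\ j\text{ has label }v).$$

The preceding identity gives (4), because $y_i$ includes $\gamma_j$. Integrating $Q\ge0$ with respect to $\nu$ gives (5). The mass of $\mu$ is $V(G)$, so $V(G)\ge\Lambda_k$.

### 2. From a Local Price to a Network

We give each member a long word of labels. The price will select one position in the word and put its weight on the state read off from that position. Condition (4) will ensure that a marked member cannot distinguish this state from an ordinary one.

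The construction uses three known devices. Sampling a sparse graph from a highly structured one is used in [10] to separate $\chi_v$ from the chromatic number. Hiding a planted configuration from local statistics is the "quiet planting" of [11]. Grothendieck's inequality is applied to sparse random graphs in [12]. It says that for a real matrix $A$ and vectors of length at most 1,

$$\Big|\sum A_{ij}\langle z_i,z_j'\rangle\Big|\le2\max_{\xi,\xi'\in\{\pm1\}^n}\Big|\sum A_{ij}\xi_i\xi_j'\Big|.$$

Let $\mu_1,\dots,\mu_J$ be local prices with the same row sums $\pi$, and so the same mass $\Lambda$. Suppose that, for some $\Omega'\subset\Omega$, they are positive on $\Omega'\times\Omega'$ and zero elsewhere. Put $\bar\mu_j=\mu_j/\Lambda$, $\bar\pi=\pi/\Lambda$ and $K_j(u,v)=\mu_j(u,v)/\pi(u)$. For a vector-valued function $h$ on words $\omega\in(\Omega')^L$, put

$$\Phi_j(h)=\sum_{\omega,\omega'}\bar\mu_j^{\otimes L}(\omega,\omega')\,\langle h(\omega),h(\omega')\rangle.$$

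**Lemma 3.** *For every $0<\delta<1$ and $R\ge3$ there are an integer $L$, a network $G$ of girth at least $R$, and non-empty edge sets $E_1,\dots,E_J$ of $G$ with the following properties.*

*(i) $V(G)\le\Lambda/(1-\delta)$.*

*(ii) There is a linear map $z\mapsto h_z$, from functions on the vertices to functions on words, such that each $h_z(\omega)$ is a combination of values of $z$ with non-negative weights of sum at most 1. Whenever all $\|z_v\|\le1$, the average of $\langle z_v,z_{v'}\rangle$ over $E_j$ is within $\delta$ of $\Phi_j(h_z)$, for each $j$.*

Proof. Choose an integer $d$ with $6/\sqrt d\le\delta/2$. We will then take $L$ large, and finally $N$ large.

*The random graph.* For each word $\omega$ create $\lceil N\bar\pi^{\otimes L}(\omega)\rceil$ vertices carrying that word. There are at most $2N$ vertices in all. For each $j$ draw a family of $dN$ edges, all independently. To draw an edge of family $j$, draw $(\omega,\omega')$ from $\bar\mu_j^{\otimes L}$, and then choose a uniform vertex carrying each word. A given end of a given edge falls on a given vertex with probability at most $1/N$.

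*Typical vertices.* Consider a vertex together with the far ends of its $m$ non-loop edges, which we call leaves. Call the vertex *typical* if the following holds for all $s,t_1,\dots,t_m\in T$. Among the $L$ positions, the fraction at which the vertex has label $s^*$ and the leaves have types $t_1,\dots,t_m$ is at least

$$(8)\qquad (1-\delta)\,\frac{sP(s)}{\Lambda}\prod_{a=1}^mP(t_a).$$

This property survives the removal of leaves, as one sees by summing over their types.

Consider an ideal star, whose center has law $\bar\pi^{\otimes L}$ and whose $m$ leaves are drawn independently from kernels $K_j^{\otimes L}$. Its positions are independent and identically distributed. By (4), each position shows the pattern above with probability $\bar\pi(s^*)\prod_aP(t_a)$, whichever kernels are used. Let $\eta_m(L)$ be the largest probability, over choices of kernels, that the center is atypical. By the law of large numbers, $\eta_m(L)\to0$ as $L\to\infty$.

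Return to the random graph, and condition on one edge, with an end $v$ carrying $\omega$. Another given edge, of family $j$, is a non-loop edge from $v$ to a vertex carrying $\omega'$ with probability at most $(2/N)K_j^{\otimes L}(\omega,\omega')$. We take a union bound over the possible sets of other edges at $v$. The probability that the first edge is not a loop and $v$ is atypical is then at most

$$\sum_{m\ge0}\frac{(2Jd)^m}{m!}\,\eta_{m+1}(L).$$

This bound does not involve $N$, and it tends to zero with $L$ by dominated convergence.

*Short cycles.* For fixed $L$, a given edge joins a given pair of vertices with probability $O(N^{-2})$. So a given edge lies on a cycle of length $c<R$ with probability $O(N^{c-1}N^cN^{-2c})=O(1/N)$. Here loops and double edges count as cycles.

*Deletion.* Delete every edge that has an atypical end or lies on a cycle of length less than $R$. Then delete the isolated vertices, and call the result $G$. Let $E_j$ be what remains of family $j$. For large $L$ and $N$, Markov's inequality shows that with probability at least $1/2$ no family loses more than a fraction $\delta/4$ of its edges.

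*Proof of (ii).* Fix two sign vectors $\xi,\xi'$. By Hoeffding's inequality, the average of $\xi_v\xi'_{v'}$ over an entire family differs from its expectation by more than $3/\sqrt d$ with probability at most $2e^{-9N/2}$. There are at most $16^N$ pairs of sign vectors. So with probability tending to one, no such deviation occurs in any family. Fix an outcome for which this holds and few edges are deleted.

Extend $z$ by zero to the deleted vertices, and let $h_z(\omega)$ be its average over the vertices created for $\omega$. By Grothendieck's inequality, the average of $\langle z_v,z_{v'}\rangle$ over family $j$ is within $6/\sqrt d\le\delta/2$ of $\Phi_j(h_z)$. Passing to $E_j$ changes the average by at most $\delta/2$.

*Proof of (i).* For each position $\ell$, let $x^\ell$ be the state in which each member's coefficient is the type of its $\ell$'th label. Define

$$\lambda(x)=\frac{\Lambda}{1-\delta}\cdot\frac{\#\{\ell:x^\ell=x\}}{L\operatorname{Prob}[x]}.$$

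Then $E\lambda=\Lambda/(1-\delta)$. Every member of $G$ is typical, so (8) gives $E[\lambda\mid y_i]\ge\gamma_i$. Now apply (3). Q.E.D.

To control $\chi_f$ we need a crude form of reverse hypercontractivity [13]. We include a proof.

**Lemma 4.** *There is an integer $r$, depending only on $\bar\mu_1$, such that $\Phi_1(h)\ge(Eh)^{2r}$ for every $L$ and every $h$ with values in $[0,1]$. The expectation is with respect to $\bar\pi^{\otimes L}$.*

Proof. Let $(U,U')$ have law $\bar\mu_1$, and let $\eta$ be the least entry of $\bar\mu_1$ on $\Omega'\times\Omega'$. Choose $r\ge1+1/(2\eta^3)$. We claim that for $f,g\ge0$,

$$E[(f(U)g(U'))^r]\ge(Ef\,Eg)^r.$$

We may assume $Ef=Eg=1$. Put $a=\max f-1$, $b=\max g-1$ and $Z=f(U)g(U')$. Then $|f-1|\le a/\eta$ and $|g-1|\le b/\eta$, so $EZ\ge1-ab/\eta^2$. Also $Z\ge1+a+b$ with probability at least $\eta$. Since $Z^r\ge1+r(Z-1)+\binom r2((Z-1)^+)^2$, we get

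$$EZ^r\ge1-\frac{rab}{\eta^2}+4\binom r2\eta ab\ge1.$$

The claim extends to words by induction on $L$, conditioning on the first position. Take $f=g=h$, and use $Z\ge Z^r$ for $Z\in[0,1]$. Q.E.D.

Proof of Theorem 1. It remains to construct networks whose value is close to $\Lambda_k$.

Take a local price of order $k$ with mass at most $\Lambda_k+\varepsilon$. Add $\varepsilon P(s)P(t)/4$ to every entry whose two labels have types $s$ and $t$. The result $\mu_1$ is a positive local price of mass at most $\Lambda_k+2\varepsilon$. The form (5) is now positive definite, so $\mu_1$ has some order $k'>k$.

Apply Lemma 3 with $J=1$. Then $V(G)\le(\Lambda_k+2\varepsilon)/(1-\delta)$, and the girth is at least $R$.

By (5), the eigenvalues of $K_1$ lie in $[-1/(k'-1),1]$. Since $k'\ge2$, so do their products. Hence $\Phi_1(h)\ge-1/(k'-1)$ whenever all $\|h(\omega)\|\le1$. Applying (ii) to an optimal vector coloring gives

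$$\frac1{\chi_v(G)-1}\le\frac1{k'-1}+\delta.$$

Thus $\chi_v(G)\ge k$ for small $\delta$.

Applying (ii) to $z\equiv1$ gives $Eh_z\ge\Phi_1(h_z)\ge1-\delta$. A fractional coloring provides a random independent set that contains each vertex with probability at least $1/\chi_f(G)$. By linearity, the indicator $z$ of some independent set has $Eh_z\ge(1-\delta)/\chi_f(G)$. For this $z$, (ii) and Lemma 4 give

$$\delta\ge\Phi_1(h_z)\ge\left(\frac{1-\delta}{\chi_f(G)}\right)^{2r}.$$

Since $r$ does not depend on $\delta$, we have $\chi_f(G)\ge R$ for small $\delta$. Q.E.D.

### 3. The Best Local Price

For any function $e\ge0$ on $T$, define a symmetric matrix by

$$(9)\qquad\begin{aligned}\mu(s^*,t^*)&=\min(s,t)P(s)P(t),\\ \mu(s^*,t^\circ)&=(s-t)^+P(s)P(t),\\ \mu(t^\circ,t^\circ)&=e(t)P(t),\end{aligned}$$

with $\mu(s^\circ,t^\circ)=0$ for $s\ne t$. It satisfies (4), with $\pi(s^*)=sP(s)$.

Proof of Theorem 2(c). For $k=2$, condition (5) holds for every symmetric non-negative matrix. With $e=0$ the mass of (9) is $E\min(\gamma,\gamma')+E|\gamma-\gamma'|=M_2$. So $W_2\le M_2$ by Theorem 1. Conversely, any two adjacent members can obtain $M_2$. Q.E.D.

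Proof of Theorem 2(b). The hypothesis holds for large $k$ because $S_k\to\max T>E\gamma$.

We will twice use the following observation. Suppose that $F$ on $T_+$ is non-positive below some point $s_0$ and non-negative from $s_0$ on, and that $E[\gamma F]\ge0$. Since $(1-t/s)^+$ is non-decreasing in $s$,

$$(10)\qquad E[(\gamma-t)^+F]\ge(1-t/s_0)^+E[\gamma F]\ge0\qquad(t\ge0).$$

The same conclusion holds if $F\le0$ everywhere, for then $F=0$.

Choose

$$e(t)=E[(\gamma-t)^+(\theta\varphi(\gamma)-1)].$$

The function $\theta\varphi-1$ is non-decreasing, and $E[\gamma(\theta\varphi-1)]=\theta S_k-E\gamma\ge0$. So $e\ge0$ by (10). The unmarked row sums of (9) are $\pi(t^\circ)=\theta P(t)E[(\gamma-t)^+\varphi(\gamma)]$.

*The mass.* The equations for $\varphi$ give, for every $g$,

$$B(\varphi-1,g)=\theta E[(\gamma-\gamma')^+g(\gamma)].$$

In other words,

$$(11)\qquad\sum_tP(t)f_t=\varphi-1\quad\text{on }T_+.$$

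The mass of (9) is therefore

$$E\gamma+B(\varphi-1,\varphi)=E\gamma+S_k-E\gamma=S_k.$$

*The order.* Write $h(s^*)=f(s)$ and $h(t^\circ)=g(t)$. The left side of (5) equals

$$B(f,f)+2\sum_tP(t)g(t)B(f_t,f)+\sum_tP(t)D(t)g(t)^2,$$

where

$$D(t)=\frac{\pi(t^\circ)}{kP(t)}+\theta e(t)=\theta E[(\gamma-t)^+(\varphi(\gamma)-1)]=B(f_t,\varphi-1).$$

By (11), $D(t)=\sum_uP(u)B(f_t,f_u)$. Minimizing over $f$, we find that the left side of (5) is at least

$$(12)\qquad\frac12\sum_{t,u}P(t)P(u)\,B(f_t,f_u)\,\big(g(t)-g(u)\big)^2.$$

Now $E[\gamma f_t]=B(\varphi,f_t)=\theta E[(\gamma-t)^+\varphi]\ge0$. By Lemma 2, (10) applies to $f_t$. It gives

$$B(f_t,f_u)=\theta E[(\gamma-u)^+f_t]\ge0.$$

So (12) is non-negative, and (9) has order $k$. Hence $W_k=\Lambda_k\le S_k$, and part (a) gives equality. Q.E.D.

Proof of Theorem 2(d). Here $\varphi(1)=k/(1+(k-1)q)$ and $S_k=q\varphi(1)$, which increases with $k$. The hypothesis of (b) is equivalent to $k\ge k_0=(2-q)/(1-q)$. Moreover $S_{k_0}=2q-q^2=M_2$. Since $W_k$ is non-decreasing, it equals $M_2$ for $2\le k\le k_0$. Q.E.D.

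**Example.** The formula extends to coefficients uniform on $[0,1]$. For this law, $\psi(t)=t\varphi(t)$ solves

$$\psi''=(k-1)\psi/t,\qquad\psi(0)=0,\qquad\psi'(1)=k,$$

and $\psi(1)=k-(k-1)S_k$. The solution is a multiple of $\sqrt t\,I_1(2\sqrt{(k-1)t})$, where $I_0,I_1$ denote the modified Bessel functions. For $k\ge5$ we obtain

$$W_k=S_k=\frac k{k-1}\left(1-\frac{I_1(2\sqrt{k-1})}{\sqrt{k-1}\,I_0(2\sqrt{k-1})}\right).$$

To justify the first equality, round the coefficients up to a grid of mesh $\delta$. By the averaging argument of Section I, this changes every $V(G)$ by at most $\delta$. The rounded values of $S_k$ converge to the value above, because $\varphi$ is continuous and the maximizers for the rounded laws are bounded by $k$. For $k\ge5$ we have $\theta S_k>1/2$, since $I_1<I_0$. So Theorem 2(b) applies on all fine grids.

The worst network thus loses about $k^{-1/2}$, whereas a committee of $k$ loses $1/(k+1)$.

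### 4. The Lovász Number

It is known that $\chi_{sv}$ can be large while $\chi_v$ stays bounded [14]. That alone does not bound $V$, as Section IV will show. We use several local prices at once, lying on a line that passes through a positive semidefinite matrix.

Proof of Theorem 3. First take the two-point law with $q\le1/10$. Let $\Omega'=(1^*,1^\circ,0^\circ)$, $\bar\pi=(1,2,7)/10$ and $\Lambda=10q$. For a symmetric non-negative matrix $\bar\mu$ with row sums $\bar\pi$, the matrix $\Lambda\bar\mu$ is a local price exactly when

$$(13)\qquad\bar\mu(1^*,0^\circ)=(1-q)/10.$$

We define two matrices with row sums $\bar\pi$ that satisfy (13).

The matrix $\bar\mu^0$ has first row and first column $(q/20,\ q/20,\ (1-q)/10)$. Its other entries are $a_ua_v/(a_1+a_2)$, where $a_1=2/10-q/20$ and $a_2=7/10-(1-q)/10$. It is positive.

The second matrix has some negative entries. It is

$$\bar\mu^1(u,v)=\bar\pi(u)\bar\pi(v)(1+c\,b_ub_v),\qquad b=(7,-7,1),\qquad c=\frac{3-10q}{49}.$$

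Here $\sum\bar\pi(u)b_u=0$ and $\sum\bar\pi(u)b_u^2=77/5$. So its kernel has eigenvalues $1$, $77c/5$ and $0$, where $0<77c/5<1$.

For complex $\zeta$, let $K_\zeta$ be the kernel of $\bar\mu^\zeta=(1-\zeta)\bar\mu^0+\zeta\bar\mu^1$, acting on $L_2(\bar\pi)$. It fixes the constants and preserves their orthogonal complement. On that complement it has norm less than 1 at $\zeta=0$, by the Perron–Frobenius theorem, and also at $\zeta=1$. By convexity and continuity, $\|K_\zeta\|\le1$ on a connected open set $\mathcal D\supset[0,1]$.

Choose $\zeta_1\in(0,1)$ so that $\bar\mu^\zeta$ is positive for $0\le\zeta\le\zeta_1$, and put $\zeta_j=\zeta_1/j$. For each $J$, apply Lemma 3 to $\Lambda\bar\mu^{\zeta_1},\dots,\Lambda\bar\mu^{\zeta_J}$ with $\delta=1/(J+1)$. This gives networks $G_J$ with

$$V(G_J,q)\le10q(1+1/J).$$

Suppose that $\chi_{sv}(G_J)$ is bounded along a subsequence. Take unit vectors $z$ whose inner product on every edge is $-\rho_J=-1/(\chi_{sv}(G_J)-1)$. We may assume $\rho_J\to\rho>0$. Consider the polynomials

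$$F_J(\zeta)=\langle h_z,K_\zeta^{\otimes L}h_z\rangle,$$

where $L$ and $z$ depend on $J$. They are bounded by 1 on $\mathcal D$. They satisfy $F_J(1)\ge0$, because $K_\zeta$ is positive semidefinite at $\zeta=1$. By Lemma 3(ii), $F_J(\zeta_j)\to-\rho$ for each fixed $j$.

By Montel's theorem, a subsequence converges on $\mathcal D$ to an analytic function. The limit equals $-\rho$ at the points $\zeta_j$, which accumulate at $0\in\mathcal D$. So it is identically $-\rho$, contradicting $F_J(1)\ge0$. Thus $\chi_{sv}(G_J)\to\infty$.

To pass to general $P$, note that $V(G,q)/q$ is non-increasing in $q$. Indeed, a rule for $q'>q$ yields a rule for $q$: change each 0 to 1 independently with probability $(q'-q)/(1-q)$, and take the expected actions. This preserves (1) and each $E[\alpha_i\mid\gamma_i=1]$.

Now take $q=\min\{1/10,P(\max T)\}$. By (2),

$$V(G_J)\le\frac{V(G_J,q)}q\,E\gamma\le10(1+1/J)E\gamma.\qquad\text{Q.E.D.}$$

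## IV. The Role of the Constraint, and the Scope of the Guarantee

<u>Free Disposal</u>

On the graphs of the example in Section II, the expected unused input tends to zero as $d$ grows, since the payoff tends to $\max T$. Nevertheless, the freedom to leave input unused is essential.

**Proposition.** *Suppose that $G$ has an edge and no triangle, and that $\sum_i\alpha_i=1$ is required in every state. Then the best payoff is $M_2$.*

Proof. A pair of adjacent members attains $M_2$. The averaging that gave (2) preserves the equality constraint. So it suffices to prove the upper bound $2q-q^2$ for the two-point law.

Write each $\alpha_i$ as a multilinear polynomial in the coefficients that $i$ sees. Let $i$ and $j$ be adjacent. Since there is no triangle, a monomial containing $\gamma_i\gamma_j$ can occur only in $\alpha_i$ and $\alpha_j$. If it contains a second neighbor of $i$, it cannot occur in $\alpha_j$. Its coefficient in $\alpha_i$ is then zero, because $\sum_i\alpha_i$ is constant. Hence

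$$\Delta_i:=\alpha_i|_{\gamma_i=1}-\alpha_i|_{\gamma_i=0}=c_i+\sum_ja_{ij}\gamma_j,\qquad a_{ij}=-a_{ji}.$$

By antisymmetry, $\sum_iE\Delta_i=\sum_ic_i$. This is also the value of $\sum_i\Delta_i$ in the state where every coefficient is 1. There $\Delta_i\le\alpha_i$, so $\sum_ic_i\le1$. The payoff is

$$q\sum_iE\alpha_i+q(1-q)\sum_iE\Delta_i\le2q-q^2.\qquad\text{Q.E.D.}$$

<u>Individual Networks</u>

Our theorems describe worst cases. A large $\chi_v$ is sufficient for a high value, but it is not necessary.

To see this, replace every vertex of $G$ by a class of $m$ non-adjacent copies, and join classes completely along the edges. This changes none of $\chi_v,\chi_{sv},\chi_f$. Take the two-point law and the optimal weights $c_i$ of Section I. Call a class *full* if it contains more than $(q+\delta)m$ ones. Let a copy of $i$ take

$$\frac{c_i}{m\,(1+(q+\delta)\chi_f)}$$

when its coefficient is 1 and no adjacent class is full.

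The full classes that take anything form an independent set, so (1) holds. As $m\to\infty$ and then $\delta\to0$, the payoff tends to $q\chi_f/(1+q\chi_f)$. Applied to the networks of Theorem 1 with $k=2$, this shows that two networks can share all three parameters while one is worth about $2q-q^2$ and the other nearly 1.

<u>Several Inputs</u>

Inequality (6) also helps when there are several inputs. Suppose that $G$ is $d$-regular and that (6) holds with uniform $w$. Let each member observe the plans of itself and its neighbors. The plans have independent, identically distributed requirements $u_i\in[0,1]^m$ with $Eu_i\le b$. The supplies are $nb$, where $b>0$.

Let member $i$ carry out its plan at scale $1/(1+\delta)$ if

$$\frac{u_i}k+\frac\theta d\sum_{j\text{ adjacent to }i}u_j\le(1+\delta)b$$

in every coordinate, and otherwise do nothing.

For input $r$, let $h_i$ be $u_{ir}$ if $i$ acts and zero otherwise, and let $\bar h$ be the average of the $h_i$. Then (6) gives $\bar h^2\le Q(h)\le(1+\delta)b_r\bar h$. So the supplies are never exceeded. By Chebyshev's inequality, a member does nothing with probability at most $m(k^{-2}+d^{-1})/(\delta\min_rb_r)^2$.

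We have not determined the exact worst-case values for several inputs, nor the best constant in Theorem 3.
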